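\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\providecommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Direct Derivation of the Modified Euler's Arctangent Series\\ for Owen's $T$ Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Komelj expanded Owen's function $T(h,r)$ in four series, which are Euler's arctangent series with its terms weighted by regularized incomplete gamma functions. A short proof is given. After the interval of integration is rescaled, the integrand defining $T$ is the product of an exponential and a geometric series, and integrating this product term by term gives one of the four expansions. Euler's series is a special case, and the other three expansions follow by subtraction and by Owen's reciprocal identity. Two of the expansions hold for all real $h$ and $r$, and the other two for $r\ne0$. Komelj's series for the bivariate normal integral $\Phi_\varrho^2(h,0)$, $\abs{\varrho}<1$, and their truncation bounds are also obtained, with the same constants.

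\medskip\noindent
\emph{Keywords:} Owen's $T$ function, bivariate normal integral, Euler's arctangent series, generating function, Wallis integral.
\end{abstract}

\section{Introduction}

Let $\varphi(x)=\frac{1}{\sqrt{2\pi}}\,e^{-\frac12x^2}$ and $\Phi(x)=\int_{-\infty}^x\varphi(t)\dd t$. For $\varrho\in(-1,1)$, write
\begin{equation}\label{Phi2}
   \Phi_\varrho^2(x,y)=\tfrac{1}{2\pi\sqrt{1-\varrho^2}}\int_{-\infty}^x\int_{-\infty}^y
   e^{-\frac{s^2-2\varrho st+t^2}{2(1-\varrho^2)}}\dd t\dd s
\end{equation}
for the bivariate normal integral. \citet{Owen1956} reduced its evaluation to that of $\Phi$ and of
\begin{equation}\label{T}
   T(h,r)=\tfrac{1}{2\pi}\int_0^r\frac{e^{-\frac12h^2(1+x^2)}}{1+x^2}\dd x\quad(h,r\in\mathbb{R}),
\end{equation}
and gave an alternating series for $T$. That series is one of six methods combined by \citet{Patefield2000}. Other series for the bivariate normal integral are due to \citet{Vasicek1998}, \citet{Meyer2013} and \citet{Fayed2014}.

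\citet[Theorem 5]{Komelj2023} found four series for $T$ in which the terms do not change sign. His Theorems 3 and 4 give the corresponding series for $\Phi_\varrho^2(h,0)$ and bound their remainders. (Numbering refers to the third arXiv version.) His proof, the only earlier one known to us, expands $\partial T/\partial h$ by means of a series for $\Phi$. He integrates the result using a general theorem on power series with a Gaussian weight, proved with estimates for the incomplete gamma function. This gives a series with lower gamma functions, which he subtracts from Euler's series to reach the one with upper gamma functions. His remainder bounds use an inequality of \citet{Alzer1997} and an integral for the tail of Euler's series.

Here the series with upper gamma functions is read directly from \eqref{T}, because the integrand is the generating function of those coefficients. No series for $\Phi$, no integration in $h$ and no estimate beyond $0\le Q\le1$ for the upper function $Q$ is needed to obtain it, and Euler's series comes out as the case $h=0$.

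The ingredients are classical. Obtaining Euler's series from a geometric series and the Wallis integral is the method of \citet{Hwang2005}, and Komelj's Lemma 1 treats the tail of Euler's series in the same way. The generating function is the familiar one for cumulative Poisson probabilities. Our contribution is the observation that, with this generating function in place of the geometric series, the method applies to $T$ itself.

Section \ref{sec:Background} recalls two identities of Owen, with proofs, and Section \ref{sec:Auxiliary} records two elementary formulas. The four series and the remainder bounds are proved in Section \ref{sec:Main}.

\section{Background results}\label{sec:Background}

The following identities are known \citep{Owen1956,Owen1980}. The first serves only to pass from $r$ to $\frac1r$, and the second only to pass from $T$ to $\Phi_\varrho^2$. For $r\ne0$, put
\begin{equation*}
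   U(h,r)=\tfrac12\bigl(\Phi(h)+\Phi(rh)\bigr)-\Phi(h)\,\Phi(rh)-\beta,
\end{equation*}
where $\beta=0$ for $r>0$ and $\beta=\frac12$ for $r<0$.

\begin{lemma}
For every $h\in\mathbb{R}$,
\begin{align}
   T(h,r)+T(rh,\tfrac1r)&=U(h,r) &&(r\ne0),\label{Recip}\\
   \Phi_\varrho^2(h,0)&=\tfrac12\Phi(h)+T(h,r) &&\Bigl(\abs{\varrho}<1,\ r=\tfrac{\varrho}{\sqrt{1-\varrho^2}}\Bigr).\label{Axis}
\end{align}
\end{lemma}

\begin{proof}
Let $\Psi=\Phi-\frac12$. Differentiation of \eqref{T} gives $\frac{\partial}{\partial h}T(h,r)=-\varphi(h)\,\Psi(rh)$. Hence $T(h,r)+T(rh,\frac1r)+\Psi(h)\,\Psi(rh)$ has zero derivative in $h$. Its value at $h=0$ is $\frac{1}{2\pi}(\arctan r+\arctan\frac1r)=\frac14-\beta$, which proves \eqref{Recip}.

Evaluating the inner integral in \eqref{Phi2} gives $\Phi_\varrho^2(h,0)=\int_{-\infty}^h\varphi(s)\,\Phi(-rs)\dd s$. Thus both sides of \eqref{Axis} have the derivative $\varphi(h)(\frac12-\Psi(rh))$, and both tend to $0$ as $h\to-\infty$.
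\end{proof}

\section{Auxiliary results}\label{sec:Auxiliary}

For integers $k\ge0$ and real $q\ge0$, the regularized incomplete gamma functions are
\begin{equation*}
   P(k+1,q)=\tfrac{1}{k!}\int_0^q s^ke^{-s}\dd s,\qquad
   Q(k+1,q)=1-P(k+1,q)=e^{-q}\sum_{j=0}^k\tfrac{q^j}{j!},
\end{equation*}
where the last equality is repeated integration by parts and $0^0=1$. Both lie in $[0,1]$. Multiplying the series $e^{-q}\sum_j\frac{q^j}{j!}z^j$ by $\sum_jz^j$ replaces its coefficients by their partial sums, so
\begin{equation}\label{GF}
   \frac{e^{-q(1-z)}}{1-z}=\sum_{k=0}^\infty Q(k+1,q)\,z^k\quad(\abs{z}<1).
\end{equation}
We also use the Wallis integral
\begin{equation}\label{Wallis}
   w_k:=\int_0^1(1-t^2)^k\dd t=\tfrac{(2k)!!}{(2k+1)!!},
\end{equation}
which follows from $w_0=1$ and the integration by parts $w_k=2k\,(w_{k-1}-w_k)$. The sequence $\{w_k\}$ is decreasing.

\section{Main results}\label{sec:Main}

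\begin{theorem}[Komelj]\label{Main}
Let $h,r\in\mathbb{R}$, $p=\frac{r^2}{1+r^2}$ and $q=\frac12(1+r^2)h^2$. Then
\begin{subequations}
\begin{align}
   T(h,r)&=\tfrac{\arctan r}{2\pi}-\tfrac{r}{2\pi(1+r^2)}\sum_{k=0}^\infty w_k\,P(k+1,q)\,p^k\label{Sa}\\
   &=\tfrac{r}{2\pi(1+r^2)}\sum_{k=0}^\infty w_k\,Q(k+1,q)\,p^k,\label{Sb}
\intertext{and, if $r\ne0$,}
   T(h,r)&=U(h,r)-\tfrac{\arctan\frac1r}{2\pi}+\tfrac{r}{2\pi(1+r^2)}\sum_{k=0}^\infty w_k\,P(k+1,q)\,(1-p)^k\label{Sc}\\
   &=U(h,r)-\tfrac{r}{2\pi(1+r^2)}\sum_{k=0}^\infty w_k\,Q(k+1,q)\,(1-p)^k.\label{Sd}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
In \eqref{T}, put $x=rt$ and $z=p\,(1-t^2)$. Then $1+x^2=(1+r^2)(1-z)$, so by \eqref{GF}
\begin{equation*}
   T(h,r)=\tfrac{r}{2\pi(1+r^2)}\int_0^1\frac{e^{-q(1-z)}}{1-z}\dd t
   =\tfrac{r}{2\pi(1+r^2)}\int_0^1\sum_{k=0}^\infty Q(k+1,q)\,p^k(1-t^2)^k\dd t.
\end{equation*}
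The series converges uniformly, being dominated by $\sum_kp^k$ with $p<1$. Integrating it term by term with \eqref{Wallis} gives \eqref{Sb}.

For $h=0$ we have $Q(k+1,0)=1$, and \eqref{Sb} becomes Euler's series $\frac{\arctan r}{2\pi}=\frac{r}{2\pi(1+r^2)}\sum_kw_k\,p^k$. Subtracting \eqref{Sb} from it gives \eqref{Sa}.

Finally, replacing $(h,r)$ by $(rh,\frac1r)$ leaves $q$ and $\frac{r}{1+r^2}$ unchanged and turns $p$ into $1-p$. So \eqref{Sc} and \eqref{Sd} are \eqref{Recip} with $T(rh,\frac1r)$ expanded by \eqref{Sa} and \eqref{Sb}.
\end{proof}

The condition $r\ne0$, which Komelj also states in his third version, is necessary: at $r=0$, $\frac1r$ is undefined and the series in \eqref{Sd} diverges. Since $0\le P,Q\le1$, Euler's series for $\frac{\arctan\abs{r}}{2\pi}$ majorizes the series in \eqref{Sa} and \eqref{Sb} term by term.

The next theorem contains Theorems 3 and 4 of \citet{Komelj2023}.

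\begin{theorem}[Komelj]\label{Bounds}
Let $h\in\mathbb{R}$, $\varrho\in(-1,1)$, $r=\frac{\varrho}{\sqrt{1-\varrho^2}}$, and let $p$ and $q$ be as in Theorem \ref{Main}. Then
\begin{subequations}
\begin{align}
   \Phi_\varrho^2(h,0)&=\tfrac12\Phi(h)+\tfrac{\arcsin\varrho}{2\pi}-\tfrac{\sqrt{1-\varrho^2}}{2\pi}\sum_{k=0}^\infty w_k\,P(k+1,q)\,\varrho^{2k+1}\label{Ba}\\
   &=\tfrac12\Phi(h)+\tfrac{\sqrt{1-\varrho^2}}{2\pi}\sum_{k=0}^\infty w_k\,Q(k+1,q)\,\varrho^{2k+1}.\label{Bb}
\end{align}
\end{subequations}
Let $n\ge-1$ be an integer, and keep only the terms with $k\le n$. The exact value minus the truncated one is $-\sgn(r)R_n$ in \eqref{Sa} and \eqref{Ba}, and $\sgn(r)\widetilde R_n$ in \eqref{Sb} and \eqref{Bb}, where
\begin{equation}\label{Rem}
   0\le R_n\le\frac{(1-e^{-q})^{n+2}}{1+e^{-q}r^2}\,B_n,\qquad
   0\le\widetilde R_n\le B_n,\qquad
   B_n=\tfrac{\abs{r}}{2\pi}\,w_{n+1}\,p^{n+1}.
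\end{equation}
\end{theorem}

\begin{proof}
We have $p=\varrho^2$, $\frac{r}{1+r^2}=\varrho\sqrt{1-\varrho^2}$ and $\arctan r=\arcsin\varrho$. Hence \eqref{Ba} and \eqref{Bb} are \eqref{Axis} combined with \eqref{Sa} and \eqref{Sb}. The remainder is $R_n=\frac{\abs{r}}{2\pi(1+r^2)}\sum_{k>n}w_k\,P(k+1,q)\,p^k\ge0$, and $\widetilde R_n$ is the same expression with $Q$ in place of $P$.

For $\alpha\in[0,1]$, using $w_k\le w_{n+1}$ and summing a geometric series gives
\begin{equation*}
   \tfrac{\abs{r}}{2\pi(1+r^2)}\sum_{k>n}w_k\,\alpha^{k+1}p^k
   \le\frac{\alpha^{n+2}B_n}{(1+r^2)(1-\alpha p)}
   =\frac{\alpha^{n+2}B_n}{1+(1-\alpha)\,r^2}.
\end{equation*}
Since $Q\le1$, the choice $\alpha=1$ bounds $\widetilde R_n$. Next, $P(k+1,q)$ is the probability that the sum of $k+1$ independent standard exponential variables is at most $q$. In that event each of them is at most $q$, so $P(k+1,q)\le(1-e^{-q})^{k+1}$. The choice $\alpha=1-e^{-q}$ therefore bounds $R_n$.
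\end{proof}

The last inequality for $P$ is the integer case of the upper bound of \citet{Alzer1997} that Komelj uses. For $r\ne0$, the absolute truncation errors of \eqref{Sc} and \eqref{Sd} obey \eqref{Rem} with $\frac1r$ in place of $r$, hence $1-p$ in place of $p$, and the same $q$.

\section{Conclusion}

Komelj's four series come from the single expansion \eqref{GF} and Owen's identity \eqref{Recip}, and their remainder bounds come from one geometric sum.

The proof also accounts for the resemblance to Owen's alternating series, on which Komelj comments in his conclusion. For $\abs{r}<1$, apply \eqref{GF} to the integrand of \eqref{T} with $\frac12h^2$ in place of $q$ and $z=-x^2$. Termwise integration gives
\begin{equation*}
   T(h,r)=\tfrac{1}{2\pi}\sum_{k=0}^\infty\tfrac{(-1)^kr^{2k+1}}{2k+1}\,Q(k+1,\tfrac12h^2),
\end{equation*}
which is Owen's series in the form noted by \citet{Fayed2014}. Both this series and \eqref{Sb} thus arise by integrating a Taylor expansion of $u^{-1}e^{-\frac12h^2u}$, where $u=1+x^2$ ranges over $[1,1+r^2]$. Owen's series uses the expansion about the left endpoint of this interval, and Komelj's uses the expansion about the right endpoint.

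\end{document}
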